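# Variance collapse of stochastic natural gradients in hierarchical models, and how to prevent it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural gradient update of a sparse Cholesky factor costs $O(n)$ operations in a hierarchical model with $n$ local variables, but must the number of updates also grow with $n$? We show that the usual first order gradient estimate has a critical stepsize. Consider smooth two-level models with conditionally log-concave local variables, with the algorithm started at the optimum, a stepsize of order $1/n$ and $n\to\infty$. The variational covariance of the global parameters is driven to $1-\gamma/2$ times its optimal value if $\gamma<2$, and collapses otherwise. Here $\gamma$ is the stepsize times the total Fisher divergence between the local posteriors and their approximations. When this divergence is of order $n$, no schedule of small deterministic stepsizes gives a stable run of $o(n)$ iterations with total stepsize one. We propose a paired estimate that removes the instability using gradients alone. For smooth strongly log-concave two-level models, it attains any fixed accuracy in the lower bound per variable, and any fixed relative accuracy in the global covariance, in a number of iterations polylogarithmic in $n$. The guarantee for the lower bound extends to state space models.

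## 1. Introduction

Gaussian variational approximation replaces a posterior by the Gaussian density that maximizes the evidence lower bound, usually by stochastic gradient ascent. In a hierarchical model, the local variables are independent given the global ones, and this can be encoded in a sparse Cholesky factor of the precision matrix (Tan and Nott, 2018). Tan (2021) found the natural gradient (Amari, 1998) for this factor in closed form, together with unbiased estimates that use either first or second derivatives of the log posterior. One update costs $O(n)$ operations when there are $n$ local variables. Natural gradients are also unaffected by the gap of order $\sqrt n$ between the posterior scales of local and global variables. One may therefore hope that the number of updates hardly depends on $n$.

Existing theory does not decide this. For Euclidean gradients, Domke et al. (2023) give convergence guarantees, and Ko et al. (2024) obtain an iteration bound linear in $n$ for hierarchical families. Kim et al. (2025) obtain nearly dimension-free bounds for mean-field families. For natural gradients, Wu and Gardner (2024) treat conjugate models, while Sun et al. (2025) and Guilmeau et al. (2026) analyze projected algorithms. The guarantees for Cholesky updates in Tan (2021) and Kumar et al. (2025) assume that the Fisher information or the iterates remain bounded, which excludes by hypothesis the behaviour studied here. The closest positive result is by Lai and Chen (2026), who use sampled Hessians in dimension $d$. They reach a gap $\varepsilon$ in the lower bound with $O\{(\chi^3+\chi^4d/\varepsilon)\log(1/\varepsilon)\}$ evaluations, where $\chi$ is an affine invariant condition number and the initial gap is suppressed. This is dimension-free per variable. However, certifying the covariance of the global parameters from the gap requires $\varepsilon=O(1)$, and hence order $d$ evaluations.

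We show that the hope fails for the first order estimate. The noise in each coefficient linking a local variable to the global ones is small, but the global block treats the sum of its squares as curvature. The global variance shrinks in response, the natural gradient rescales the noise, and the cycle repeats. For smooth two-level models with conditionally log-concave local variables, we find the exact large $n$ limit of this process from the optimum. It has a sharp threshold in the stepsize $\rho$ (Theorem 1). When the posterior is non-Gaussian at a fixed level per variable, we also show that order $n$ iterations are needed for each unit of total stepsize if the iterates are to remain near the optimal precision. This holds for any schedule of small deterministic stepsizes (Theorem 2).

We then propose a *paired* estimate, which costs three gradient evaluations per iteration in a two-level model. For smooth strongly log-concave posteriors, it keeps the precision matrix accurate in operator norm with stepsizes that depend only logarithmically on the dimension (Theorem 3). In two-level models of this kind, the global covariance is recovered in polylogarithmically many iterations (Corollary 1). The same guarantees hold for the second order estimate of Tan (2021).

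Several ideas come from earlier work. The first order estimate is that of Roeder et al. (2017), and Kim et al. (2024) related its variance to the Fisher divergence. Constant stepsizes are known to cause an $O(\rho)$ bias in fixed dimension (Dieuleveut et al., 2020; Welandawe et al., 2024). Differential equation limits in which gradient noise contributes a drift go back to Saad and Solla (1995); see also Ben Arous et al. (2022). The paired estimate combines antithetic variates (Hammersley and Morton, 1956) with the recovery of sparse Hessians from gradient differences (Powell and Toint, 1979). Like Lai and Chen (2026), we prove convergence by combining covariance bounds with gradient domination.

Section 2 describes the updates. Section 3 studies the stepsize for the first order estimate, and Section 4 introduces the paired estimate. Applications are in Section 5 and open questions in Section 6. Proofs are in the supplement.

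## 2. Natural gradient updates for sparse precision matrix

Let $V(\theta)=-\log p(y,\theta)$ for $\theta\in\mathbb R^d$, and let $q=\mathrm N(\mu,\Omega^{-1})$ with $\Omega=TT^\top$. Up to a constant, the lower bound is
$$\mathcal L=-\mathrm E\,V(\mu+T^{-\top}z)-\log|\det T|,\qquad z\sim \mathrm N(0,I_d).$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Partition $\theta$ into blocks of size at most $r$, indexed by the nodes of a rooted tree with $h$ levels, and list each block before its ancestors. Two nodes are *related* if they are equal or one is an ancestor of the other. A matrix *follows the tree* if its $(j,k)$ block vanishes whenever $j$ and $k$ are unrelated. Throughout, $\nabla^2V$ is continuous, bounded and follows the tree. The factor $T$ belongs to the set $\mathcal T$ of lower triangular matrices that follow the tree.

A two-level model has local variables $\theta_1,\dots,\theta_n$ as leaves and the global variable $\theta_g$ as root. A tree with one node gives a dense factor.

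Let $\Phi(X)$ be obtained from $X$ by keeping the entries allowed in $\mathcal T$ and halving the diagonal. With $\theta=\mu+T^{-\top}z$, define
$$w=w(z)=T^{-1}\nabla V(\theta)-z,\qquad H=\mathrm E\,\nabla^2V(\theta),\qquad M=T^{-1}HT^{-\top}.$$
Then $w=T^{-1}\nabla\log\{q(\theta)/p(\theta|y)\}$, so $\mathrm E|w|^2$ is the Fisher divergence between $q$ and the posterior, measured in the scale of $q$. The algorithms we study have the form
$$T_{t+1}=T_t(I+\rho_t\Gamma_t),\qquad \mu_{t+1}=\mu_t-\rho_tT_{t+1}^{-\top}w_t,\tag{1}$$
where a fresh $z$ is drawn at each iteration and $\Gamma_t$ is an unbiased estimate of $\Phi(M_t-I)$. The first and second order estimates are
$$\Gamma=\Phi(zw^\top)\qquad\text{and}\qquad\Gamma=\Phi\{T^{-1}\nabla^2V(\theta)T^{-\top}-I\}.$$
These give Algorithm 2S of Tan (2021) for a two-level tree, and her Algorithm 2N for a single node. A run that produces a singular $T$ is stopped and counted as a failure. The next lemma collects known facts in the form we need (Tan, 2021; Lin et al., 2021).

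**Lemma 1.**

(i) $\mathcal T$ is closed under products and inverses, and contains the Cholesky factor of every positive definite matrix that follows the tree. If $Y$ follows the tree and $T\in\mathcal T$, then so does $TYT^\top$.

(ii) $\mathrm E(zw^\top)=M-I$, and the natural gradient of $\mathcal L$ in $(\mu,T)$ is $(-T^{-\top}\mathrm Ew,\ T\Phi(M-I))$. Thus $q$ is stationary if and only if $\mathrm E\nabla V=0$ and $\Omega=H$.

(iii) Any change of variables $\theta=m+T_\circ^{-\top}\tilde\theta$ with invertible $T_\circ\in\mathcal T$ leaves the function $w(z)$ unchanged and commutes with (1).

## 3. Choice of stepsize with first order estimates

### 3.1. The critical stepsize

Consider a sequence of two-level models that satisfy the following assumptions, with $r$, $L$ and $\alpha>0$ independent of $n$.

**(A1)** $V(\theta)=\sum_{i=1}^nf_i(\theta_i,\theta_g)$, where $f_i$ is convex in $\theta_i$, $\|\nabla^2f_i\|\le L$, and $\nabla^2f_i$ is $L$-Lipschitz.

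**(A2)** $q^*$ is a stationary point of $\mathcal L$. Its precision satisfies $\Omega^*_{ii}\succeq\alpha I$ for each $i$, and its marginal covariance for $\theta_g$ satisfies $\Sigma_g^*\preceq(\alpha n)^{-1}I$.

Assumption (A1) holds for logistic mixed models with Gaussian priors, known random effect covariance, bounded covariates and bounded cluster sizes. Assumption (A2) says that the global parameters are learned at the usual rate. Let
$$\mathcal J=\sum_{i=1}^n\mathrm E_{q^*}|w_i|^2.$$
The $i$th term is the Fisher divergence between $q^*(\theta_i|\theta_g)$ and $p(\theta_i|\theta_g,y)$. Hence $\mathcal J$ is of order $n$ unless the local posteriors become Gaussian.

**Theorem 1.** Assume (A1) and (A2). Run (1) with the first order estimate and constant stepsize $\rho$, starting at $q^*$. Suppose that as $n\to\infty$, $n\rho$ has a finite positive limit and $\rho\mathcal J\to\gamma$. Let $(s,x)$ solve
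$$\dot s=1-s+x,\qquad \dot x=\gamma s-2x,\qquad s(0)=1,\quad x(0)=0.\tag{2}$$
Then, for every $\tau>0$, the marginal covariance $\Sigma_{g,t}$ of $\theta_g$ satisfies
$$\max_{t\le\tau/\rho}\big\|s(\rho t)\,\Sigma_g^{*-1/2}\Sigma_{g,t}\Sigma_g^{*-1/2}-I\big\|\to0\quad\text{in probability.}$$
Over the same iterations, $\max_t|\mathcal L(q_t)-\mathcal L(q^*)|$ is bounded in probability. As $\tau\to\infty$,

(i) $1/s(\tau)\to1-\gamma/2$ if $\gamma<2$;

(ii) $s(\tau)$ grows linearly if $\gamma=2$;

(iii) $s(\tau)$ grows exponentially at rate $(\sqrt{1+4\gamma}-3)/2$ if $\gamma>2$.

The critical stepsize is therefore $2/\mathcal J$. In (2), $s$ is the marginal precision of $\theta_g$ and $x$ is the total squared error in the local–global entries of $T$, both relative to the optimum. Gradient noise feeds $x$ in proportion to $s$, and $x$ feeds $s$. An equilibrium must satisfy $s=1+\gamma s/2$, which has no positive solution once $\gamma\ge2$.

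The effect is hard to detect by monitoring the lower bound, which moves by only $O(1)$ although it is a sum of $n$ terms. It can be detected from $\rho\sum_i|w_i|^2$. This uses quantities that the algorithm already computes, and the proof shows that it estimates $\gamma$ consistently.

### 3.2. An illustration using a location model

Let all variables be scalar, and take
$$f_i=\psi(\theta_i-\theta_g)+\tfrac12\theta_g^2,\qquad \psi(u)=\tfrac12\big(1-\tfrac12e^{-1/2}\big)u^2-\tfrac12\cos u.$$
As $0.19<\psi''<1.2$, the posterior is smooth and strongly log-concave. For standard normal $z_i$, we have $\mathrm E\psi'(z_i)=0$ and $\mathrm E\psi''(z_i)=1$. So under $q^*$, the differences $\theta_i-\theta_g$ are $\mathrm N(0,1)$ and independent of $\theta_g\sim\mathrm N(0,1/n)$, which is the exact marginal posterior. Here $w_i=(\sin z_i-e^{-1/2}z_i)/2$, and
$$\mathcal J=\tfrac n4\big\{\tfrac12(1-e^{-2})-e^{-1}\big\}\approx0.0161\,n.$$
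The critical stepsize is about $124/n$. Table 1 evaluates the limit in Theorem 1. For instance, $n=10^5$ and $\rho=10^{-3}$ correspond to a reported variance that is one fifth of the true value.

**Table 1.** Limiting ratio of the reported to the true posterior variance of $\theta_g$.

| $n\rho$ | 10 | 50 | 100 | 120 | $\ge125$ |
|---|---|---|---|---|---|
| Ratio | 0.92 | 0.60 | 0.19 | 0.03 | 0 |

### 3.3. Other stepsize schedules

The next result allows larger or varying stepsizes, any starting point and any tree. It needs no convexity.

**Theorem 2.** Let $R\ge1$, and let $A$ be a positive definite matrix that follows the tree, with $-RA\preceq\nabla^2V\preceq RA$. Define
$$\mathcal R=\{q:\ R^{-1}A\preceq\Omega\preceq RA,\ \ \mathrm E_q|w|^2\ge d/R\}.$$
Run (1) with the first order estimate from any starting point. Use deterministic stepsizes $0<\rho_t\le\bar\rho\le1$ such that $\sum_{t<N}\rho_t\ge1$. Then
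$$\mathrm P(q_t\in\mathcal R\text{ for all }t\le N)\le C(N/d+\bar\rho),$$
where $C$ depends only on $R$.

The second condition in $\mathcal R$ says that the posterior differs from $q$ at a fixed level per variable. In Section 3.2, with $A=\Omega^*$, the first condition implies $\mathrm E_q|w|^2\ge cd$ for a constant $c>0$. Indeed, given $z_g$, the variable $w_i$ equals $\tfrac12\sigma\sin(m+\sigma z_i)$ plus an affine function of $z_i$, where $|\sigma|$ is bounded above and below. The $L_2$ distance of this term from the affine functions is positive, continuous in $(m,\sigma)$ and periodic in $m$.

Even with exact gradients, a total stepsize of order one is needed to reduce the error by a constant factor. Theorem 2 shows that the first order estimate needs order $d$ iterations to accumulate this amount while remaining in $\mathcal R$. Sparsity thus reduces the cost of an iteration, but this restriction on the stepsize is the same as for a dense factor.

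## 4. Paired gradient estimates

The instability comes from the root rows of $\Phi(zw^\top)$. They contain $z_gw_i^\top$ for every $i$, so their norm is of order $\sqrt n$. Most of $w_i$ does not depend on $z_g$, and it can be cancelled by a second evaluation in which only $z_g$ changes sign.

In a general tree, let $z^{(\ell)}$ be $z$ with the signs of all blocks at level $\ell$ reversed. The *paired estimate* is defined in Table 2. It uses $h+1$ gradient evaluations and $O(dh^2r^2)$ further operations. Lemma 1(iii) applies to it, as it depends on the model only through $w(\cdot)$.

**Table 2.** One iteration with each estimate, after drawing $z\sim\mathrm N(0,I_d)$ and computing $w=w(z)$.

| First order estimate | Paired estimate |
|---|---|
| 1. Set $\Gamma=\Phi(zw^\top)$. | 1. For $\ell=1,\dots,h$, compute $\delta^{(\ell)}=\{w-w(z^{(\ell)})\}/2$. |
| 2. Apply (1). | 2. Take the rows of $\Gamma$ at level $\ell$ from $\Phi(z\,\delta^{(\ell)\top})$. |
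| | 3. Apply (1). |

**Lemma 2.** Suppose $\|T^{-1}\nabla^2V(\theta)T^{-\top}-I\|\le\lambda$ for all $\theta$. The paired and second order estimates both have mean $\Phi(M-I)$ and satisfy $\mathrm E\|\Gamma\|_F^2\le3rd\lambda^2$. Their operator norms are at most $\lambda\sqrt h\max_j|z_j|^2$ and $\lambda\sqrt{hr}$ respectively, where $j$ ranges over blocks.

For convergence, we assume that
$$A\preceq\nabla^2V(\theta)\preceq\chi A\quad\text{for all }\theta,\tag{3}$$
where $A$ is positive definite and follows the tree. The matrix $A$ may be arbitrarily ill-conditioned, and the update does not use it. Under (3), the lower bound has a unique maximizer $q^*$. Let $\Delta_t=\mathcal L(q^*)-\mathcal L(q_t)$, and define the noiseless average of expected Hessians along the run,
$$\bar\Omega_0=\Omega_0,\qquad\bar\Omega_{t+1}=(1-\rho)\bar\Omega_t+\rho H_t.$$

**Theorem 3.** There are absolute constants $C,c>0$ with the following property. Assume (3), and start from any $\mu_0$ and any $T_0\in\mathcal T$ with positive diagonal and $A\preceq\Omega_0\preceq\kappa A$. Let $0<\epsilon\le1/2$ and $p=\log(40dN)$. Run (1) with the paired or second order estimate for $N$ iterations, with a constant stepsize such that
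$$\rho N\ge C\chi\log\frac{2\kappa(1+\Delta_0/d)}{\epsilon},\qquad \rho^2N\le\frac{c\,\epsilon^2}{\chi^4h(r+p)^2p}.\tag{4}$$
Then, with probability at least $0.9$,
$$\Delta_N\le\epsilon^2d\qquad\text{and}\qquad(1-\epsilon)\bar\Omega_t\preceq\Omega_t\preceq(1+\epsilon)\bar\Omega_t\quad\text{for all }t\le N.$$

Conditions (4) can be met with $N$ of order $\chi^6hr^2\epsilon^{-2}$, up to logarithmic factors. The number of blocks enters only through these logarithms. The second conclusion rules out collapse in every direction, since $A\preceq\bar\Omega_t\preceq\chi A+(1-\rho)^t\Omega_0$. The power of $\chi$ is larger than in Lai and Chen (2026). The gain is that the paired estimate needs no Hessians, and that the control is in operator norm.

## 5. Applications

### 5.1. Two-level models

Let $D_n=\mathrm{blockdiag}(I,\dots,I,nI)$. If (A1) holds and $\nabla^2f_i\succeq\alpha I$ for all $i$, then (3) holds with $A=\alpha D_n$ and $\chi=L/\alpha$. Assumption (A2) also holds, so Theorems 1 and 3 apply to the same models.

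**Corollary 1.** Assume (A1) and $\nabla^2f_i\succeq\alpha I$. Suppose $\alpha D_n\preceq\Omega_0\preceq n^aD_n$ and $\Delta_0\le n^a$ for a fixed $a$, and that $T_0$ has positive diagonal. For $0<\epsilon\le1/2$, there are a stepsize and $N=O\{\epsilon^{-2}\log^5(n/\epsilon)\}$ such that the paired or second order estimate gives
$$\Delta_N\le\epsilon^2n\qquad\text{and}\qquad(1-\epsilon)\Sigma_g^*\preceq\Sigma_{g,N}\preceq(1+\epsilon)\Sigma_g^*$$
with probability at least $0.9$. The implied constant depends only on $r$, $L$, $\alpha$ and $a$.

Consider the model of Section 3.2. The paired estimate accumulates a total stepsize of order $\log n$ in polylogarithmically many iterations, and its precision stays within a constant factor of $\Omega^*$ when started there. By Theorem 2, the first order estimate with small stepsizes needs order $n$ iterations to do this even for a total stepsize of one.

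### 5.2. State space models

Suppose each state $\theta_i$ interacts only with its two neighbours and with a global parameter. Put the global parameter at the root and the middle state below it, and repeat the bisection in each half (George, 1973). The Hessian follows this tree, which has $h=1+\lceil\log_2(n+1)\rceil$ levels. Under (3), with bounded $\chi$ and $r$ and polynomially bounded $\kappa$ and $\Delta_0$, Theorem 3 gives a polylogarithmic number of gradient evaluations for each fixed $\epsilon$.

As an example without a global parameter, let the states have a Gaussian Markov prior with precision $Q$. Let each negative log-likelihood term have curvature between $\alpha$ and $L$. Then (3) holds with $A=Q+\alpha I$ and $\chi=L/\alpha$, however ill-conditioned $Q$ is.

More generally, if the Hessian has a graph of treewidth $k$, there is a suitable tree with $r=1$ and $h=O(k\log d)$ (Bodlaender et al., 1995).

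## 6. Conclusion

Natural gradients remove the mismatch of scales between local and global variables, but the same invariance allows gradient noise to amplify itself. Under (A1) and (A2), the first order estimate shrinks the global covariance by the limiting factor $1-\rho\mathcal J/2$, and collapses it beyond the stepsize $2/\mathcal J$. For smooth strongly log-concave models, reversing the signs of one level at a time removes this effect and gives an iteration count polylogarithmic in the number of local variables.

Several questions remain. Our assumptions exclude unknown variance components, whose Hessians are unbounded, and we have not analyzed momentum or normalized stepsizes. The results therefore do not directly cover the mixed model experiments of Tan (2021). Theorem 3 requires strong log-concavity. Finally, Corollary 1 locates the global mean only to within $O(\epsilon)$, which is coarser than the posterior scale $n^{-1/2}$. We have not determined how many iterations that finer accuracy requires.

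# Supplementary material

## S1. Preliminaries

A prime denotes the next iterate. In one-step calculations, moments are conditional on the past. We write $\|\xi\|_{L_p}$ for the $L_p$ norm of $|\xi|$, or of $\|\xi\|_F$ for a matrix. We use three standard facts, for $p\ge2$.

**(F1)** If $\varphi$ is a real $K$-Lipschitz function of $z$, then $\mathrm{Var}\,\varphi\le\mathrm E|\nabla\varphi|^2$ and $\|\varphi-\mathrm E\varphi\|_{L_p}\le C\sqrt p\,K$ (Boucheron et al., 2013). If $\varphi\ge0$, the second bound also holds with $\mathrm E\varphi$ replaced by $\|\varphi\|_{L_2}$, as these differ by at most $K$.

**(F2)** For martingale differences $Y_t$ in a Euclidean space, the inequalities of Doob and Burkholder give
$$\Big\|\max_t\Big|\sum_{k\le t}Y_k\Big|\Big\|_{L_p}\le C_p\Big(\sum_t\|Y_t\|_{L_p}^2\Big)^{1/2}.$$

**(F3)** For a random matrix, let $[Y]_p=\{\mathrm E\,\mathrm{tr}(Y^\top Y)^{p/2}\}^{1/p}$. Matrix martingale differences satisfy $[\sum_tY_t]_p^2\le(p-1)\sum_t[Y_t]_p^2$ (Ricard and Xu, 2016).

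### Proof of Lemma 1

(i) Ancestry is transitive, so $\mathcal T$ is closed under products. An inverse is a polynomial in the matrix. Any two ancestors of a node are related, so Cholesky elimination creates no entry outside the pattern.

A nonzero term $T_{ja}Y_{ab}T_{kb}^\top$ requires $a$ and $b$ to be related. Then $j$ and $k$ both lie on the path from the deeper of $a,b$ to the root, so they are related. In particular, $M$ follows the tree.

(ii) The Jacobian of $w(z)$ is $T^{-1}\nabla^2V(\theta)T^{-\top}-I$, so Stein's lemma gives $\mathrm E(zw^\top)=M-I$. Perturb $T$ to $T(I+Y)$ with $Y\in\mathcal T$. The differential of $\mathcal L$ is $\langle Y,M-I\rangle$, and the Fisher inner product of two perturbations is $\tfrac12\langle Y+Y^\top,\tilde Y+\tilde Y^\top\rangle$.

The choice $\tilde Y=\Phi(M-I)$ represents the differential, because $\tilde Y+\tilde Y^\top=M-I$. The Fisher information is block diagonal, with block $\Omega$ for $\mu$. Finally, $\Omega^{-1}\mathrm E\nabla V=T^{-\top}\mathrm Ew$.

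(iii) The new quantities are $\tilde T=T_\circ^{-1}T$, $\tilde\mu=T_\circ^\top(\mu-m)$ and $\nabla\tilde V=T_\circ^{-1}\nabla V$. Substitution gives the claim. ∎

## S2. Proof of Theorem 1

Constants in this section may depend on $r$, $L$, $\alpha$, $\tau$, the limit of $n\rho$ and the order of a moment.

### Standardization

By Lemma 1(iii), we may change variables so that $q^*=\mathrm N(0,I)$. Since $\Omega^*=\mathrm E_{q^*}\nabla^2V$, assumptions (A1) and (A2) show that $(T_i^*)^{-1}$, $T^*_{gi}$ and $\sqrt n\,(T_g^*)^{-1}$ are bounded. In the new variables, therefore,
$$V(\theta)=\sum_if_i(\theta_i,\theta_g/\sqrt n),\qquad\mathrm E\nabla V(z)=0,\qquad\mathrm E\nabla^2V(z)=I,$$
where the new $f_i$ satisfy (A1) with a different constant. In particular $\|\nabla^2V\|\le C_0$ for a constant $C_0\ge1$.

Let the subscript $a$ denote all local variables. Write
$$T=\begin{bmatrix}T_a&0\\U&T_g\end{bmatrix},\qquad S=T_gT_g^\top=\Sigma_g^{-1},\qquad X=UU^\top,\qquad Z=|\mu|+\|T-I\|_F.$$
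Here $T_a$ is block diagonal and $U=(T_{g1},\dots,T_{gn})$. The update is
$$T_a'=T_a(I+\rho\Gamma_{aa}),\qquad U'=U+\rho(U\Gamma_{aa}+T_gz_gw_a^\top),\qquad T_g'=T_g(I+\rho\Gamma_{gg}).$$
Block multiplication gives $M_{aa}=T_a^{-1}H_{aa}T_a^{-\top}$, which is block diagonal, and
$$\begin{aligned}T_gM_{ga}&=H_{ga}T_a^{-\top}-UM_{aa},\\ T_gM_{gg}T_g^\top&=H_{gg}-H_{ga}T_a^{-\top}U^\top-UT_a^{-1}H_{ag}+UM_{aa}U^\top.\end{aligned}\tag{S1}$$

The solution of (2) satisfies $s\ge1$ and $x\ge0$. Fix $R$ larger than twice each of $C_0$, $e^{2\tau}$ and $\max_{[0,\tau]}(s+x)$. Let $N=\lfloor\tau/\rho\rfloor$. Let $\sigma$ be the smaller of $N$ and the first time that one of the following conditions fails:

(a) $R^{-1}I\preceq S\preceq RI$ and $\|X\|\le R$;

(b) $R^{-1}I\preceq T_iT_i^\top\preceq RI$ for all $i$;

(c) $\|T_{gi}\|\le n^{-1/4}$ for all $i$;

(d) $Z\le n^{1/8}$.

All martingales below are stopped at $\sigma$.

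### One-step estimates

Suppose (a)–(d) hold. Then $T$ and $T^{-1}$ are bounded, so $w(\cdot)$ is $C$-Lipschitz. Also
$$\sum_i\mathrm E\big(|\theta_i-z_i|^2+|\theta_g-z_g|^2/n\big)=|\mu|^2+\|T^{-\top}-I\|_F^2\le CZ^2.$$
As the Hessians of the $f_i$ are bounded and Lipschitz, and $H=I$ at $q^*$,
$$\|H_{aa}-I\|_F+\|M-I\|_F\le CZ,\qquad\|H_{ga}\|_F+\|H_{gg}-I\|\le\frac{CZ}{\sqrt n},\qquad\|H_{gi}\|\le\frac C{\sqrt n}.\tag{S2}$$

Let $w^*=\nabla V(z)-z$. It has mean zero, and $\mathcal J\le\mathrm E|w^*|^2\le Cn$ by (F1). We have
$$w-w^*=T^{-1}\{\nabla V(\theta)-\nabla V(z)\}+(T^{-1}-I)\nabla V(z).$$
The first term has $L_2$ norm at most $CZ$ because $\nabla V$ is Lipschitz. So does the second, by the variance bound in (F1). Hence $|\mathrm Ew|\le CZ$ and $|\,\|w_a\|_{L_2}-\sqrt{\mathcal J}\,|\le CZ$.

By (F1), each block satisfies $\|w_j\|_{L_p}\le C(1+|\mathrm Ew_j|)$. Applying (F1) also to $Uw_a$, which has at most $r$ entries, and to $|w_a|$, we obtain
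$$\|w_j\|_{L_p}+\|Uw_a\|_{L_p}+\big\||w_a|-\sqrt{\mathcal J}\big\|_{L_p}\le Cn^{1/8}.\tag{S3}$$
Next, note that
$$\|\Gamma\|_F^2\le\sum_i|z_i|^2|w_i|^2+|z_g|^2|w|^2,\qquad\|U\Gamma_{aa}\|_F^2\le\sum_i\|T_{gi}\|_F^2|z_i|^2|w_i|^2.$$
Since $\sum_i\|T_{gi}\|_F^2\le rR$, the inequalities of Hölder and Minkowski give
$$\|w\|_{L_p}+\|\Gamma\|_{L_p}\le C\sqrt n,\qquad\|U\Gamma_{aa}\|_{L_p}\le Cn^{1/8}.\tag{S4}$$
In particular $\mathrm P(\rho\|\Gamma\|>1/2)\le Cn^{-2}$. As $N=O(n)$, with probability tending to one we have $\rho\|\Gamma_t\|\le1/2$ for all $t<\sigma$.

### Conditions (b)–(d) hold at time $\sigma$

For (d), on the event just described,
$$\mu'=\mu-\rho T^{-\top}w+e,\qquad|e|\le C\rho^2\|\Gamma\||w|.$$
The conditional means of $T^{-\top}w$ and $T\Gamma$ have norms at most $CZ$. Thus, for $t\le\sigma$,
$$Z_t\le C\rho\sum_{k<t}Z_k+\xi.$$
Here $\xi$ is the sum of the maximal norms of the two martingale parts and $C\rho^2\sum_{k<\sigma}\|\Gamma_k\||w_k|$. By (F2) and (S4),
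$$\mathrm E\xi\le C(\rho\sqrt{Nn}+\rho^2Nn)\le C.$$
Gronwall's inequality gives $\max_{t\le\sigma}Z_t=O_P(1)$.

For (c), equations (S1) and (S2) show that the increment of $T_{gi}$ has a mean of norm at most $C\rho(\|T_{gi}\|+n^{-1/2})$. By (S3), its $L_{16}$ norm is at most $C\rho n^{1/8}$. By (F2), the maximum of its martingale part has $L_{16}$ norm at most $Cn^{-3/8}$. Maximizing over $i$ costs a factor $n^{1/16}$. Gronwall's inequality then gives
$$\max_{i,\,t\le\sigma}\|T_{gi,t}\|=O_P(n^{-5/16}).$$

For (b), the matrix $P_i=T_iT_i^\top$ satisfies
$$P_i'=(1-\rho)P_i+\rho H_{ii}+Y_i+\rho^2T_i\Gamma_{ii}\Gamma_{ii}^\top T_i^\top,$$
where $Y_i$ is a martingale difference with $L_{16}$ norm at most $C\rho n^{1/8}$. The last term has $L_{16}$ norm at most $C\rho^2n^{1/4}$. As above, the partial sums of the last two terms are $o_P(1)$, uniformly in $i$ and $t\le\sigma$.

Summation by parts shows that $P_{i,t}$ is uniformly within $o_P(1)$ of
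$$(1-\rho)^tI+\sum_{k<t}\rho(1-\rho)^{t-1-k}H_{ii,k}.$$
Since $0\preceq H_{ii}\preceq C_0I$, this matrix lies between $e^{-2\tau}I$ and $C_0I$.

### The limiting equations

By (c), (d) and (S2), both $U(M_{aa}-I)$ and $U\,\mathrm E\Gamma_{aa}$ have Frobenius norm at most $Cn^{-1/8}$. Equations (S1) and (S2) then give
$$T_gM_{ga}=-U+o(1),\qquad T_gM_{gg}T_g^\top=I+X+o(1).$$
These error terms, and those below, are uniform over (a)–(d). Since $\mathrm E(\Gamma_{gg}+\Gamma_{gg}^\top)=M_{gg}-I$ and $\mathrm E\|\Gamma_{gg}\|_F^2\le Cn^{1/4}$,
$$\mathrm E(S'-S)=\rho\{I-S+X+o(1)\}.$$

Let $\Lambda=U'-U$. Then $\mathrm E\Lambda=\rho\{-U+o(1)\}$. By (S3) and (S4),
$$\mathrm E(\Lambda\Lambda^\top)=\rho^2T_g\,\mathrm E(z_gz_g^\top|w_a|^2)\,T_g^\top+O(\rho^2n^{5/8})=\rho^2\mathcal JS+O(\rho^2n^{5/8}).$$
As $X'-X=U\Lambda^\top+\Lambda U^\top+\Lambda\Lambda^\top$, it follows that
$$\mathrm E(X'-X)=\rho\{\gamma S-2X+o(1)\}.$$

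By (S3) and (S4), the increments of $S$ and $X$ have $L_2$ norm at most $C\rho n^{1/8}$. Their martingale parts are therefore uniformly $O_P(n^{-3/8})$. Up to time $\sigma$, the pair $(S_t,X_t)$ thus follows the Euler scheme for the linear system (2), with accumulated error $o_P(1)$. Gronwall's inequality gives
$$\max_{t\le\sigma}\big\{\|S_t-s(\rho t)I\|+\|X_t-x(\rho t)I\|\big\}=o_P(1).$$

So, with probability tending to one, none of (a)–(d) fails at $\sigma$, and $\sigma=N$. This proves the first claim. A second order expansion of $\mathcal L$ at the stationary point gives $|\mathcal L(q_t)-\mathcal L(q^*)|\le CZ_t^2$, which proves the second.

Finally, (2) gives
$$\ddot s+3\dot s+(2-\gamma)s=2,\qquad s(0)=1,\quad\dot s(0)=0.$$
The characteristic roots are $(-3\pm\sqrt{1+4\gamma})/2$. If $\gamma<2$, both are negative and $s\to2/(2-\gamma)$. If $\gamma=2$, then $\dot s\to2/3$. If $\gamma>2$, the function $s+2/(\gamma-2)$ solves the homogeneous equation with a positive initial value and zero initial slope. Its growing exponential therefore has a positive coefficient. ∎

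## S3. Proof of Theorem 2

By Lemma 1, we may take $A=I$. Constants depend only on $R$. We may assume that $d$ is large, as the bound is otherwise trivial after enlarging $C$. In this section, subscripts denote scalar coordinates.

Suppose $q\in\mathcal R$. Then $w(\cdot)$ is $(R^2+1)$-Lipschitz. Put
$$m^2=\mathrm E|w|^2\ge d/R,\qquad v=T^\top e_d,\qquad u=|v|^2=\Omega_{dd}\le R.$$
Note that $v_d^2=1/(\Omega^{-1})_{dd}\ge1/R$. The update is $v'=v+\rho\eta$, where
$$\eta_k=w_k\zeta_k,\qquad\zeta_k=\sum_l\omega_{lk}v_lz_l,$$
and $\omega_{lk}\in\{0,\tfrac12,1\}$ are the weights that define $\Phi$. Coordinate $d$ belongs to the root, so $\omega_{dk}\ge1/2$ for every $k$. Each $\zeta_k$ is centred Gaussian with variance at most $R$.

We need three moment bounds. First,
$$2\mathrm E(v^\top\eta)=v^\top(M-I)v\ge-C.$$
Second, by (F1),
$$\big\||\eta|^2\big\|_{L_2}\le\sum_k\|w_k\|_{L_8}^2\|\zeta_k\|_{L_8}^2\le C\sum_k(1+|\mathrm Ew_k|)^2\le Cm^2.$$
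Third, let a superscript minus denote evaluation with the sign of $z_d$ reversed. Then
$$\eta_k-\eta_k^-=2\omega_{dk}v_dz_dw_k+(w_k-w_k^-)\zeta_k^-.$$
Since $|w-w^-|\le C|z_d|$,
$$|\eta-\eta^-|\ge|v_d||z_d||w|-C|z_d|\max_k|\zeta_k^-|.$$
By (F1), $\|z_d|w|\|_{L_2}\ge m-C$. The last term has $L_2$ norm at most $C\sqrt{\log d}$. As $\eta$ and $\eta^-$ have the same law, we obtain $\mathrm E|\eta|^2\ge c_1m^2$ for large $d$.

Since $u'-u=2\rho v^\top\eta+\rho^2|\eta|^2$, these bounds give
$$\mathrm E(u'-u)\ge c_1\rho^2m^2-C\rho,\qquad\mathrm E(u'-u)^2\le C(\rho^2m^2+\rho^4m^4).\tag{S5}$$
The Paley–Zygmund inequality also gives $\mathrm P(|\eta|^2\ge c_1m^2/2)\ge c_2>0$.

Let $\Psi_t=u_t$ if $q_0,\dots,q_t\in\mathcal R$, and $\Psi_t=K$ otherwise. Here $K>R$ is a large constant chosen below. Consider a step before the first exit. There are two cases.

- Suppose $\rho^2m^2>8R/c_1$. With probability at least $c_2$, we have $\rho|\eta|>2\sqrt R$, and hence $u'>R$. Thus $\mathrm E(\Psi'-\Psi)\ge c_2K-R\ge1$ for large $K$.
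- Suppose $\rho^2m^2\le8R/c_1$. We have $\Psi'\ge\min(u',K)\ge u'-(u'-u)^2/(K-R)$. By (S5), $\mathrm E(\Psi'-\Psi)\ge c_1\rho^2m^2/2-C\rho$ for large $K$.

In both cases,
$$\mathrm E(\Psi'-\Psi)\ge c\min(\rho^2d,1)-C\rho.$$
After the first exit, $\Psi$ is constant. Let $N'\le N$ be the first index with $\sum_{t<N'}\rho_t\ge1$, so that this sum is at most 2. Let $P$ be the probability in the theorem. Since $0\le\Psi\le K$, summing over $t<N'$ gives
$$cP\sum_{t<N'}\min(\rho_t^2d,1)\le K+2C.$$

If the steps with $\rho_t^2d\ge1$ have total stepsize at least $1/2$, there are at least $1/(2\bar\rho)$ of them. Otherwise the remaining steps have total stepsize at least $1/2$, and they contribute at least $d/(4N)$ by the Cauchy–Schwarz inequality. Either way, $P\le C(N/d+\bar\rho)$. ∎

## S4. Convergence with paired and second order estimates

### Proof of Lemma 2

Let $j$ be a block at level $\ell$. As $z^{(\ell)}$ and $z$ have the same law,
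$$\mathrm E\{z_jw(z^{(\ell)})^\top\}=-\mathrm E(z_jw^\top).$$
So the paired estimate is unbiased by Lemma 1(ii). The second order estimate is unbiased by the definition of $M$.

We have $\delta^{(\ell)}=Q(z-z^{(\ell)})/2$, where $Q$ is the average Jacobian of $w$ on the segment joining the two points. This matrix follows the tree, and $\|Q\|\le\lambda$. If $k$ is in the subtree rooted at $j$, then $j$ is the only node at level $\ell$ related to $k$. Hence $\delta_k^{(\ell)}=Q_{kj}z_j$.

Row block $j$ of $\Gamma$ is supported on this subtree, so its Frobenius norm is at most $\lambda|z_j|^2$. For the second order estimate, the corresponding bound is $\lambda\sqrt{r_j}$, where $r_j$ is the block size. Since $\mathrm E|z_j|^4\le3rr_j$, the Frobenius bound follows.

Row blocks at the same level have disjoint column supports. The operator norm of all rows at one level is therefore the largest norm of one such block. Stacking the $h$ levels costs at most a factor $\sqrt h$. ∎

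### Proof of Theorem 3

By Lemma 1, take $A=I$. Constants are absolute. Set $\beta=1-\rho$ and
$$A_t=\beta^t\Omega_0+(1-\beta^t)I.$$
These deterministic matrices satisfy
$$I\preceq A_t\preceq\bar\Omega_t\preceq\chi A_t,\qquad\beta^{t-k}A_k\preceq A_t\quad(k\le t).$$
Let $\sigma$ be the first $t$ at which
$$\|A_t^{-1/2}(\Omega_t-\bar\Omega_t)A_t^{-1/2}\|>\epsilon\qquad\text{or}\qquad\rho\|\Gamma_{t-1}\|>1/2.$$
For $t<\sigma$, we have $\tfrac12I\preceq\Omega_t\preceq2\chi A_t$, so Lemma 2 applies with $\lambda=2\chi$. As $p\ge\log d$, it gives
$$\big(\mathrm E\|\Gamma\|^{2p}\big)^{1/(2p)}\le b:=C_1\sqrt h\,\chi(r+p),\qquad\mathrm E\|\Gamma\|_F^2\le12\chi^2rd.$$
By (4), both $\chi\rho b\sqrt{pN}/\epsilon$ and $\rho b^2$ are below any prescribed absolute constant once $c$ is small.

**Tracking the precision matrix.** Expanding (1),
$$\Omega'=\beta\Omega+\rho H+T(\rho\Xi+\rho^2\Gamma\Gamma^\top)T^\top,\qquad\Xi=\Gamma+\Gamma^\top-(M-I).$$
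Here $\mathrm E\Xi=0$, because $M$ follows the tree. For fixed $t\le N$, define
$$E_t=\sum_{k<t}1_{\{k<\sigma\}}\,\beta^{t-1-k}A_t^{-1/2}T_k(\rho\Xi_k+\rho^2\Gamma_k\Gamma_k^\top)T_k^\top A_t^{-1/2}.$$
On $\{t\le\sigma\}$, this equals $A_t^{-1/2}(\Omega_t-\bar\Omega_t)A_t^{-1/2}$. For $k<\min(t,\sigma)$,
$$\beta^{t-1-k}\|A_t^{-1/2}T_k\|^2\le2\chi/\beta\le4\chi.$$
Apply (F3) to the terms containing $\Xi_k$, and the triangle inequality to the others. Since $d^{1/p}\le e$,
$$[E_t]_p\le C\chi(\rho b\sqrt{pN}+\rho^2b^2N)\le\epsilon/e.$$
Markov's inequality gives $\mathrm P(\|E_t\|>\epsilon)\le e^{-p}$. Similarly, each step before $\sigma$ has $\mathrm P(\rho\|\Gamma\|>1/2)\le(2\rho b)^p\le e^{-p}$. Therefore
$$\mathrm P(\sigma\le N)\le2Ne^{-p}\le1/20.$$
As $A_t\preceq\bar\Omega_t$, the spectral conclusion holds on $\{\sigma>N\}$.

**Progress in one step.** Let $t<\sigma$. Write $B=T^{-\top}$, so that $\|B\|^2\le2$, and set
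$$g=\mathrm Ew,\qquad\mathcal G^2=|g|^2+\tfrac12\|M-I\|_F^2.$$
By (F1), $\mathrm E|w|^2\le|g|^2+4\chi^2d$.

On the event $\mathcal E=\{\rho\|\Gamma\|\le1/2\}$, put $W=I-(I+\rho\Gamma^\top)^{-1}$. Then
$$B'=B(I-W),\qquad\mu'=\mu-\rho B(I-W)w,\qquad W=\rho\Gamma^\top-\rho\Gamma^\top W.$$
Moreover $\|I-W\|\le2$, $\|W\|\le2\rho\|\Gamma\|$ and $\|W\|_F\le2\rho\|\Gamma\|_F$.

Since $\nabla^2V\preceq\chi I$, the expected value of $V$ increases by at most
$$-\rho g^\top(I-W)w-\langle M,W\rangle+\chi\big\{\rho^2|(I-W)w|^2+\|W\|_F^2\big\}.$$
The term $\log\det T$ increases by $\sum_k\log(1+\rho\Gamma_{kk})\le\rho\,\mathrm{tr}\,\Gamma$. Using $\|M\|\le2\chi$, we obtain on $\mathcal E$
$$\Delta'-\Delta\le-\rho\,\Theta+2\rho^2\|\Gamma\||g||w|+4\chi\rho^2|w|^2+8\chi\rho^2\|\Gamma\|_F^2,$$
where $\Theta=g^\top w+\langle M-I,\Gamma\rangle$.

Now $\mathrm E\Theta=\mathcal G^2$ and $\|\Theta\|_{L_2}\le C\mathcal G(\mathcal G+\chi\sqrt{rd})$. Also $\mathrm P(\mathcal E^c)\le(2\rho b)^2$. The Cauchy–Schwarz inequality therefore gives
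$$\mathrm E\{1_{\mathcal E}(\Delta'-\Delta)\}\le-\rho\mathcal G^2+C\rho^2b\,\mathcal G(\mathcal G+\chi\sqrt{rd})+C\chi\rho^2(\mathcal G^2+\chi^2rd).$$
As $\rho b^2$ is small and $\Delta\ge0$, Young's inequality yields
$$\mathrm E(1_{\mathcal E}\Delta')\le\Delta-\tfrac\rho2\mathcal G^2+\nu,\qquad\nu=C\rho^2\chi^3rd.\tag{S6}$$

**Gradient domination.** Before $\sigma$, the diagonal of $B$ stays positive. The function $-\mathcal L$ is 1-strongly convex in $(\mu,B)$ on the convex set where $B^\top\in\mathcal T$ has positive diagonal (Domke, 2020). This holds because $V$ is 1-strongly convex and $-\sum_k\log B_{kk}$ is convex.

Its gradient in $\mu$ is $Tg$. Its gradient in $B$ is an orthogonal projection of $HB-B^{-\top}=T(M-I)$. Hence
$$2\Delta\le|Tg|^2+\|T(M-I)\|_F^2\le2\|\Omega\|\,\mathcal G^2.$$
For $t\ge t_0=\lceil\rho^{-1}\log\kappa\rceil$, we have $A_t\preceq2I$. Thus $\mathcal G^2\ge\Delta/(4\chi)$ when $t_0\le t<\sigma$.

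Let $a_t=\mathrm E(\Delta_t1_{\{t<\sigma\}})$. By (S6), $a_{t+1}\le a_t+\nu$ for all $t$, and
$$a_{t+1}\le\{1-\rho/(8\chi)\}a_t+\nu\qquad(t\ge t_0).$$
Conditions (4) give $t_0\le N/4$. They also give, for $N/2\le t\le N$,
$$a_t\le e^{-\rho N/(32\chi)}\Delta_0+N\nu\le\epsilon^2d/100.\tag{S7}$$
By Markov's inequality, $\mathrm P(\sigma>N,\ \Delta_N>\epsilon^2d)\le1/100$. The total failure probability is at most $0.06$. ∎

## S5. Proof of Corollary 1

Constants may depend on $r$, $L$, $\alpha$ and $a$. Apply Theorem 3 with $A=\alpha D_n$, $\chi=L/\alpha$ and $h=2$. Conditions (4) can be met with $\rho N=O\{\log(n/\epsilon)\}$ and $N=O\{\epsilon^{-2}\log^5(n/\epsilon)\}$. It suffices to prove the claims for small $\epsilon$ with $C\epsilon$ in place of $\epsilon$.

Let $t_1=\lceil N/2\rceil$. Let $\pi_t$, for $t_1\le t<N$, be weights proportional to $(1-\rho)^{N-1-t}$ that sum to one, and put $\tilde H=\sum_t\pi_tH_t$. Then
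$$\bar\Omega_N=(1-\rho)^{N-t_1}\bar\Omega_{t_1}+\{1-(1-\rho)^{N-t_1}\}\tilde H.$$
Here $\bar\Omega_{t_1}\preceq2\chi A$, $\tilde H\succeq A$ and $(1-\rho)^{N-t_1}\le\epsilon/\chi$. So, on $\{\sigma>N\}$,
$$(1-C\epsilon)\tilde H\preceq\Omega_N\preceq(1+C\epsilon)\tilde H.\tag{S8}$$

Let $\mathsf S(\cdot)$ denote the Schur complement onto the global block. It is monotone and positively homogeneous on positive definite matrices, and $\mathsf S(\Omega_N)=\Sigma_{g,N}^{-1}$. Put
$$\tilde h_i=\sum_t\pi_t\mathrm E_{q_t}\nabla^2f_i,\qquad h_i^*=\mathrm E_{q^*}\nabla^2f_i.$$
Each local variable appears in only one $f_i$. Hence
$$\mathsf S(\tilde H)=\sum_i\mathsf S(\tilde h_i),\qquad\Sigma_g^{*-1}=\sum_i\mathsf S(h_i^*)\succeq\alpha nI.$$
Both $\tilde h_i$ and $h_i^*$ lie between $\alpha I$ and $LI$. Monotonicity and homogeneity then give
$$\|\mathsf S(\tilde h_i)-\mathsf S(h_i^*)\|\le(L/\alpha)\|\tilde h_i-h_i^*\|.$$

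Couple $\theta\sim q_t$ and $\theta^*\sim q^*$ through the same $z$. Strong convexity in $(\mu,B)$ gives
$$\sum_i\mathrm E\big(|\theta_i-\theta_i^*|^2+|\theta_g-\theta_g^*|^2\big)\le2\Delta_t/\alpha.$$
As the Hessians are Lipschitz, the Cauchy–Schwarz inequality yields
$$\|\mathsf S(\tilde H)-\Sigma_g^{*-1}\|\le C\sqrt n\sum_t\pi_t\sqrt{\Delta_t}.$$
By (S7), the last sum, restricted to $\{\sigma>N\}$, has expectation at most $\epsilon\sqrt d/10$. So it exceeds $4\epsilon\sqrt d$ on that event with probability at most $1/40$.

Since $d\le r(n+1)$, outside these failure events the right-hand side is at most $C\epsilon n$. Together with (S8) and $\Sigma_g^{*-1}\succeq\alpha nI$, this proves the covariance bound. The bound on $\Delta_N$ is that of Theorem 3. The total failure probability is at most $0.06+0.025<0.1$. ∎
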